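# Uniqueness and Continuity of Fully Actuated Motions under Analytic Barrier Constraints of Order One or Two

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The minimizer of a parametric program is often used as the velocity or acceleration of a system whose state is the parameter. Under the Mangasarian–Fromovitz condition this minimizer need not be Lipschitzian, so the motion need not be unique. We consider fully actuated systems of order one or two, all of whose constraints are barrier conditions on functions of time and position. We assume real analytic data, a positive definite Hessian of the objective, and the Mangasarian–Fromovitz condition. We prove that exactly one motion passes through every state, that it changes its active set only finitely often on compact time intervals, and that it is Hölder stable under errors in the initial state and in the minimizer. No rank condition on the inequality constraints is needed. Uniqueness can fail on an open set of initial states if the data are only $C^\infty$, or if the system is underactuated.

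## 1. Introduction.

Robinson [12] showed that a bounded strict local minimizing set persists, and varies upper semicontinuously, when a constraint qualification holds. For a strongly convex program satisfying the Mangasarian–Fromovitz condition (MFCQ), the minimizer is therefore a continuous function of the parameter. In many applications that minimizer is fed back to move the parameter. Examples are safety filters built from control barrier functions [2, 14] and the safe gradient flow [1], a continuous form of sequential quadratic programming. Continuity of the minimizer ensures that a motion exists. One would also like the motion to be unique, and to inherit the stability of the minimizer.

The usual way to obtain this is to prove that the minimizer is Lipschitzian. That is true if the active gradients are independent, or if MFCQ is supplemented by a constant rank condition [6]. An example of Robinson [11] shows that it is false under MFCQ alone. Mestres, Allibhoy and Cortés [9] study the consequences for feedback: under Slater's condition they obtain uniqueness only in special cases, and they show that it can fail. Known results on finiteness of switching assume strong regularity [10], or analytic pieces that extend across their boundaries [13]. Neither property is available here.

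The aim of this paper is to show that the special form of barrier constraints can replace Lipschitz continuity. Our main result, Theorem 4.2, gives uniqueness, finite switching and Hölder stability from every initial state, for analytic, fully actuated systems of order one or two.

Section 2 constructs one analytic motion. The use of formal series follows Lötstedt [8] and Ballard [3], who treated unilateral mechanics with independent constraint gradients. The contrast between analytic and smooth data also occurs in [3]. In that model a constraint exerts force only at contact. A barrier constraint can exert force anywhere, so monotonicity of the normal cone does not give uniqueness. Section 3 supplies a substitute: an energy whose growth along motions is compared with its growth along analytic arcs. This use of curve selection is in the spirit of [5], and the choice of energy was suggested by the multiplier method of [15]. Section 4 proves the main result, and Section 5 examines the assumptions.

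We now fix notation. Let $r\in\{1,2\}$. The state is $\xi=x\in\mathbb R^n$ if $r=1$, and $\xi=(x,v)$ with $v=\dot x$ if $r=2$. Put $p=(t,\xi)$ and $u=x^{(r)}$. For a function $h(t,x)$, dots denote total time derivatives and $\nabla h$ is the gradient in $x$. A *barrier constraint* is one whose constraint function has the form

$$g_i(p,u)=\dot h_i+\alpha_i(t,h_i)\quad(r=1),\qquad g_i(p,u)=\ddot h_i+\alpha_i(t,h_i,\dot h_i)\quad(r=2).\tag{1.1}$$

Thus $g_i$ is affine in $u$, with gradient $\nabla h_i$. For finite index sets $I$ and $J$, consider the program

$$\min_u\ \{f(p,u)\mid g_i(p,u)\ge0\ (i\in I),\ \ g_i(p,u)=0\ (i\in J)\}.\tag{1.2}$$

Call a vector $\lambda$ *admissible* if $\lambda_i\ge0$ for $i\in I$. MFCQ says that no nonzero admissible $\lambda$ supported on the active constraints satisfies $\sum\lambda_i\nabla h_i=0$. In Sections 2–4 we assume:

**(A1)** The functions $f$, $h_i$ and $\alpha_i$ are real analytic.

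**(A2)** $U$ is a continuous function on an open set $\Omega$ of parameters. For each $p\in\Omega$, the point $U(p)$ is a local minimizer of (1.2) at which $f_{uu}$ is positive definite and MFCQ holds.

By [12, Theorem 3.3], a single local minimizer with these two properties extends to such a function $U$ on a neighborhood. A *motion* is a solution in $\Omega$ of

$$x^{(r)}=U(t,\xi).\tag{1.3}$$

## 2. Existence: an analytic motion from every state.

Fix $p_0=(0,\xi_0)\in\Omega$ and $u_0=U(p_0)$. We make three local normalizations. First, discard the constraints inactive at $(p_0,u_0)$. Second, change $x$ linearly so that $f_{uu}(p_0,u_0)$ is the identity. Third, subtract from $h_i$ the solution of the scalar equation "$g_i=0$" having the same initial data, and modify $\alpha_i$ so that $g_i$ is unchanged. Then

$$\alpha_i(t,0)\equiv0,\qquad h_i=\dots=h_i^{(r)}=0\ \text{ at }(p_0,u_0).\tag{2.1}$$

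The optimality conditions are

$$f_u(p,u)=\sum\lambda_i\nabla h_i,\qquad u\text{ feasible},\qquad\lambda\text{ admissible},\qquad\lambda_ig_i=0.\tag{2.2}$$

We consider them on a small convex neighborhood $\mathcal N$ of $(p_0,u_0)$. There the multipliers are uniformly bounded, by MFCQ.

**LEMMA 2.1:** *Let $(p,u,\lambda)$ and $(\bar p,\bar u,\bar\lambda)$ satisfy (2.2) in $\mathcal N$. Put $\beta=u-\bar u$ and $\tilde\beta=\sum(\lambda_i-\bar\lambda_i)\nabla h_i(t,x)$. Then*

$$\tilde\beta=\beta+o(|\beta|)+O(|p-\bar p|),\qquad|\beta|^2\le C|p-\bar p|,\tag{2.3}$$

*where $o$ refers to both points tending to $(p_0,u_0)$.*

PROOF: Subtracting the two stationarity equations gives the first relation. Complementarity gives $\sum(\lambda_i-\bar\lambda_i)(g_i-\bar g_i)\le0$, while $g_i-\bar g_i=\nabla h_i\cdot\beta+O(|p-\bar p|)$. Hence $\tilde\beta\cdot\beta\le C|p-\bar p|$, and the second relation follows. ∎

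This familiar kind of estimate (compare [4]) shows that $U$ is locally Hölder with exponent $1/2$. It also shows that near $(p_0,u_0)$ the conditions (2.2) force $u=U(p)$.

Let $\mathbb F$ be the field of formal real Laurent series in $t$, ordered by the sign of the lowest coefficient. In this section $O(t^k)$ means "of order at least $k$." We write $\phi[z]$ for the result of substituting a series $z$ and its derivatives in a function $\phi$.

**LEMMA 2.2:** *There are formal power series $\hat x$ and $\hat\lambda$ such that $\hat x$ has initial data $(\xi_0,u_0)$, $\hat\lambda$ is admissible, and*

$$f_u[\hat x]=\sum\hat\lambda_i\nabla h_i[\hat x],\quad h_i[\hat x]\ge0\ (i\in I),\quad h_i[\hat x]=0\ (i\in J),\quad\hat\lambda_ih_i[\hat x]=0.$$

*The vectors $\nabla h_i[\hat x]$ with $\hat\lambda_i\ne0$ may be taken independent over $\mathbb F$.*

PROOF: Let $a_i$ be vectors of power series with $a_i(0)=\nabla h_i(0,x_0)$. Applying MFCQ to lowest coefficients gives

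$$\operatorname{ord}\mu=\operatorname{ord}\sum\mu_ia_i\quad\text{for every admissible }\mu\text{ over }\mathbb F.\tag{2.4}$$

By Farkas' lemma, linear constraints with these gradients are consistent for every right-hand side. A strictly convex quadratic program with such constraints has a Kuhn–Tucker pair over the real closure of $\mathbb F$, by Tarski's transfer principle. If its multiplier is chosen to be supported on independent gradients, the pair solves a nonsingular linear system over $\mathbb F$. Hence such a pair exists over $\mathbb F$ itself.

For $k\ge r+1$, call a power series $z$ with initial data $(\xi_0,u_0)$ *$k$-approximate* if there are power series $\lambda,\sigma$ with $\lambda$ admissible, $\sigma_I\ge0$, $\sigma_J=0$, $\lambda_i\sigma_i=0$, and

$$\rho:=f_u[z]-\sum\lambda_i\nabla h_i[z]=O(t^{k-r}),\qquad\epsilon:=h[z]-\sigma=O(t^{2k-r-1}).$$

By (2.1), the polynomial of degree $r$ with these initial data is $(r+1)$-approximate, with $\sigma=0$ and $\lambda$ a multiplier at $p_0$.

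Suppose $z$ is $k$-approximate. Put $a_i=\nabla h_i[z]$ and $c=k!/(k-r)!$. Minimize $\frac c2t^{-r}|y|^2+f_u[z]\cdot y$ over $\mathbb F^n$, requiring $\sigma_i^+:=h_i[z]+a_i\cdot y$ to be nonnegative for $i\in I$ and zero for $i\in J$. A Kuhn–Tucker pair $(y,\mu)$ satisfies

$$ct^{-r}y+f_u[z]=\sum\mu_ia_i.$$

Since $(\mu-\lambda)\cdot(\sigma^+-\sigma)\le0$, it follows that

$$ct^{-r}|y|^2+\rho\cdot y\le-(\mu-\lambda)\cdot\epsilon.$$

Suppose $l=\operatorname{ord}y\le k-1$. The left side is then positive, of order $2l-r$. By (2.4) the right side has order at least $\min(0,l-r)+2k-r-1$, which is larger. This is impossible. Thus $y=O(t^k)$, and $\mu$ is a power series.

Now $y^{(r)}=ct^{-r}y+O(t^{k+1-r})$ and $h[z+y]=\sigma^++O(t^{2k})$. Since $f_{uu}(p_0,u_0)$ is the identity, $z+y$ is $(k+1)$-approximate, with $\mu$ and $\sigma^+$.

The successive series converge coefficientwise to a series $\hat x$ satisfying the stated conditions on $h_i[\hat x]$. If $h_i[\hat x]>0$, then for large $k$ we have $\sigma_i>0$, and hence $\lambda_i=0$. So $f_u[\hat x]$ is approximated to every order by admissible combinations of those $\nabla h_i[\hat x]$ for which $h_i[\hat x]=0$. The cone of such combinations is an intersection of finitely many closed half-spaces over $\mathbb F$, so it contains $f_u[\hat x]$. Carathéodory's theorem gives $\hat\lambda$ supported on independent gradients, and (2.4) shows that it is a power series. ∎

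The gradients just selected may become dependent at $t=0$. The series converge nevertheless, because the multiplier has no pole.

**THEOREM 2.3:** *There is a motion $\bar x$ starting at $p_0$, with multipliers $\bar\lambda$, such that $\bar x$ and $\bar\lambda$ are analytic on a closed interval $[0,\varepsilon]$. Along it $h_i\ge0$ and $\bar\lambda_ih_i=0$ for all $i$.*

PROOF: Let $B$ be the support of $\hat\lambda$, and let $\nabla h_B$ be the matrix with rows $\nabla h_i$, $i\in B$. (If $B$ is empty, omit the corresponding terms below.) Some maximal minor of $\nabla h_B[\hat x]$ has finite order $l$. Fix $k>\max(l,r)$, and choose polynomials $z$ and $\lambda^*$ agreeing with $\hat x$ and $\hat\lambda_B$ through degree $k$.

The Smith normal form over the convergent series gives $\nabla h_B[z]=TV$. Here $T$ is square, the matrices $T$, $V$ and $t^lT^{-1}$ are analytic, and $V(0)$ has full row rank. Introduce the variables $y_j=t^{j-k}(x-z)^{(j)}$ for $0\le j\le r$. Their formal values $\hat y_j$ are $O(t)$, and

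$$t\dot y_j=y_{j+1}+(j-k)y_j\qquad(j<r).\tag{2.5}$$

Taylor's formula gives

$$G(t,y_0):=t^{-k}T^{-1}h_B(t,z+t^ky_0)=G(t,0)+Vy_0+t^{k-l}R(t,y_0),$$

with $R$ analytic. Since $G(t,\hat y_0)=0$, the meromorphic function $G(t,0)$ has no pole, so $G$ is analytic. Applying $t\,d/dt$ a total of $r$ times, we see that $\hat y$ satisfies an analytic equation

$$G_{y_0}(t,y_0)\,y_r+\Gamma(t,y_0,\dots,y_{r-1})=0.\tag{2.6}$$

Next express $\Psi=t^{r-k}(f_u-\nabla h_B^{\mathsf T}\lambda^*)$ in the new variables. The difference $\Psi(t,y)-\Psi(t,0)$ equals $y_r$ plus $t$ times an analytic function. Moreover,

$$\Psi(t,y)=G_{y_0}^{\mathsf T}\nu\tag{2.7}$$

holds formally for $y=\hat y$ and $\nu=t^{r-k}T^{\mathsf T}(\hat\lambda_B-\lambda^*)=O(t)$. So $\Psi$ has no pole either.

At the origin, the Jacobian of (2.7) and (2.6) in $(y_r,\nu)$ is the nonsingular matrix

$$\begin{pmatrix}\mathrm{Id}&-V(0)^{\mathsf T}\\V(0)&0\end{pmatrix}.$$

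Solving for $y_r$ and using (2.5), we obtain an analytic system $t\dot Y=\Theta(t,Y)$, satisfied formally by $(\hat y_0,\dots,\hat y_{r-1})$.

Formal solutions of such a Briot–Bouquet system converge; we recall the reason. Let $D=\Theta_Y(0,0)$, and subtract from $Y$ its Taylor polynomial of degree $K\ge\|D\|+1$. The remainder $\eta$ satisfies

$$(t\,d/dt-D)\eta=S(t,\eta),\qquad S(t,0)=O(t^{K+1}),\qquad S_\eta(0,0)=0.$$

On series of order greater than $K$, normed by $\sum|\eta_j|\varrho^j$, the operator on the left has an inverse of norm at most one. For small $\varrho$ the contraction principle gives a convergent solution. Its coefficients are determined recursively, so it is the given formal solution.

Thus $\hat x$ converges, and so does $\hat\lambda$ by Cramer's rule. If $h_i[\hat x]=0$, then $g_i=0$ by (2.1). Otherwise $h_i[\hat x]$ has a positive leading term of degree greater than $r$, so $g_i>0$ for small $t>0$, and $\hat\lambda_i=0$. Hence (2.2) holds, and Lemma 2.1 shows that we have a motion. ∎

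The class of systems under study is invariant under time reversal. One replaces $h_i(t,x)$ by $(-1)^rh_i(-t,x)$ and makes the corresponding sign changes in $f$ and $\alpha_i$. So there is also an analytic motion, with analytic multipliers, on some interval $[-\varepsilon,0]$.

## 3. Comparison with the analytic motion: two differential inequalities.

Let $\bar x$ be the analytic motion on one side of $t=0$. We speak of the *right case* and the *left case*, and put $\tau=|t|$. Bars denote values along $\bar x$. Let $A=\{i\mid\bar g_i\equiv0\}$. For $i\in A$ we have $\bar h_i\equiv0$, by (2.1). For $i\notin A$ we have $\bar\lambda_i\equiv0$, and $\bar g_i$ is bounded below by a power of $\tau$ when $\tau$ is small.

**DEFINITION 3.1:** A *$\delta$-motion starting at $t_0$*, relative to a given motion $\bar\xi$, is an absolutely continuous state curve in $\Omega$ with $|\xi(t_0)-\bar\xi(t_0)|\le\delta$ and $x^{(r)}=U(t,\xi)+d$, where $|d|\le\delta$ almost everywhere.

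We take $t_0=0$ in the right case, and $t_0<0$ close to $0$ in the left case. For short times and small $\delta$, the pair $(p,U(p))$ stays in $\mathcal N$. Put

$$y=x-\bar x,\qquad q=v-\bar v,\qquad u=U(p),\qquad\beta=u-\bar u.$$

For every $i$ in the right case, and for $i\in A$ in the left case, let $s_i$ solve

$$s_i^{(r)}+\alpha_i(t,s_i,\dots,s_i^{(r-1)})=g_i(p,u),\tag{3.1}$$

with zero initial data at $t_0$. If $r=2$, put $w_i=\dot s_i$. When $r=1$, all terms below containing $q$, $w$, $\omega$ or $W$ are to be omitted. On a short time interval,

$$|s_i-h_i|\le C_0\delta,\qquad s_i\ge0,\qquad s_J=0.\tag{3.2}$$

If $r=2$, then also

$$|w_i-\dot h_i|\le C_0\delta,\qquad w_i\ge0,\qquad w_J=0,\qquad\text{and, in the right case, }s_i\le2tw_i.\tag{3.3}$$

The error bounds follow from Gronwall's inequality. For the other assertions, use (2.1) to regard (3.1) as a linear equation with bounded coefficients and nonnegative right side. Its fundamental solution with initial time $t'$ is positive if $r=1$. If $r=2$, it equals $(t-t')(1+o(1))$ and has derivative $1+o(1)$.

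We measure the deviation from $\bar x$ by

$$N=\tau^{-r}|y|^2+|q|^2+\sum\bar\lambda_i(s_i+\tau w_i).$$

A *configuration* is any tuple $(t,\xi,u,\lambda,s,w,d,\delta)$, with $t\ne0$ on the given side and $(p,u)\in\mathcal N$, that satisfies (2.2), (3.2), (3.3) and

$$|d|\le\delta,\qquad0<\delta\le\tau N,\qquad N\le\tau^r.$$

For a function $\phi(t,\xi,s,w)$, let $\dot\phi$ be its derivative computed from $x^{(r)}=u+d$ and (3.1). This is a function of the configuration.

The configurations form a bounded semianalytic set. The curve selection lemma [7] says that each point in the closure of a semianalytic set is the endpoint of an analytic arc otherwise contained in that set. So any semianalytic set of configurations containing points with arbitrarily small $\tau$ contains an *arc* whose coordinates are convergent Puiseux series in $\tau$.

A prime will denote $d/dt$ along such an arc. An arc need not be a motion, so $\phi'$ and $\dot\phi$ generally differ. Puiseux series may be differentiated termwise. In particular $\phi'=O(|\phi|/\tau)$, and in the right case

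$$\phi=O(t^a)\quad\text{implies}\quad\phi'=a\phi/t+o(t^{a-1}).\tag{3.4}$$

Given an arc, let $e\ge r$ be the order of $N$, and put $\gamma=(e+r)/2$. Then $y=O(\tau^\gamma)$, $q=O(\tau^{\gamma-1})$ and $\delta=O(\tau^{e+1})$. By (2.3),

$$\tilde\beta=\beta+o(|\beta|+\tau^{\gamma-r}).$$

Define

$$\begin{aligned}&m=\beta-y',&&M_i=\dot s_i-s_i'&&(r=1),\\&\omega=q-y',\quad m=\beta-q'-\omega',&&M_i=\dot w_i-2w_i'+s_i''&&(r=2).\end{aligned}$$

**LEMMA 3.2:** *Along every arc,*

$$s_i-\bar h_i=\nabla h_i\cdot y+o(\tau^e),\tag{3.5}$$

$$w_i-s_i'=\nabla h_i\cdot\omega+o(\tau^{e-1})\qquad(r=2),\tag{3.6}$$

$$M_i=\nabla h_i\cdot m+o(\tau^{e-r}).\tag{3.7}$$

PROOF: Replacing $s_i$ and its dotted derivatives by $h_i$ and its total derivatives at $u$ causes errors $O(\tau^{e+1})$. Each prime lowers the order of an error by at most one, so these errors are harmless. Then (3.5) is Taylor's formula. Relation (3.6), and (3.7) for $r=1$, follow from the chain rule.

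For $r=2$, write $V=\partial_th_i+\nabla h_i\cdot v$. Up to an error $O(\delta)$ in the second identity,

$$V-h_i'=\nabla h_i\cdot\omega,\qquad\dot V-V'=\nabla h_i\cdot(\beta-q')+(\nabla h_i)'\cdot\omega+\nabla^2h_i(\omega,\omega).$$

Subtract the derivative of the first identity from the second. Since $|\omega|^2=O(\tau^e)$, this gives (3.7). ∎

Our first inequality says that very small deviations grow at most like a power of $\tau$.

**LEMMA 3.3:** *In either case there is $K\ge r$ such that $\dot N\le KN/\tau$ at all configurations with $\tau$ small and $N\le\tau^K$.*

PROOF: By (2.3), there is an integer $K_0\ge r$ such that, for small $\tau$, the inequality $N\le\tau^{K_0}$ implies $g_i>0$ and $\lambda_i=0$ for $i\notin A$. It suffices to bound $\tau\dot N/N$ above on this set for small $\tau$. If there were no bound, curve selection, with the reciprocal of the ratio as an extra variable, would give an arc on which the ratio tends to $+\infty$.

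Along such an arc, for $i\in A$, consider

$$C_i=M_i-k_1(w_i-s_i')/\tau-k_2s_i/\tau^r.$$

If $\lambda_i\ne0$ then $g_i=0$, so $M_i=O(w_i/\tau+s_i/\tau^r)$. Choosing first $k_1$ and then $k_2$ large, we obtain $\lambda_iC_i\le0$ for all $i\in A$; for $i\in J$ we have $C_i=0$. By Lemma 3.2,

$$\sum(\lambda_i-\bar\lambda_i)C_i=\tilde\beta\cdot\big(\beta+O(\tau^{\gamma-r})\big)+o(\tau^{e-r})\ge\tfrac12|\beta|^2-O(\tau^{e-r}).$$

Also $\sum\bar\lambda_iC_i=\sum\bar\lambda_is_i^{(r)}+O(\tau^{e-r})$, where $s_i^{(r)}$ is given by (3.1). Hence

$$\sum\bar\lambda_is_i^{(r)}\le-\tfrac12|\beta|^2+O(\tau^{e-r}).$$

Using $\bar\lambda_i'=O(|\bar\lambda_i|/\tau)$, we conclude that

$$\dot N=\tau^{r-1}\Big[\sum\bar\lambda_is_i^{(r)}+O(\tau^{\gamma-r}|\beta|)\Big]+O(\tau^{e-1})\le O(\tau^{e-1}).$$

So the ratio is bounded above on the arc, a contradiction. ∎

The second inequality is the essential one. It says that a deviation of size about $t^e$ must grow with an exponent strictly smaller than $e$. Such a deviation cannot then have emerged from zero.

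**LEMMA 3.4:** *In the right case, let $e_*\ge r$ be real. There are a function $E(t,\xi,s,w)$, analytic for $t>0$, and rational numbers $e_0<e_1<e_*<e_2$, such that for small $t$:*

*a. $C^{-1}N\le E\le CN$ whenever (3.2) and (3.3) hold.*

*b. $\dot E\le e_0E/t$ at every configuration with $t^{e_2}\le E\le t^{e_1}$.*

PROOF: Put $F=\sum\bar\lambda_is_i$. For $\gamma\ge r$ define

$$E_\gamma=F+\frac{\gamma|y|^2}{2t}\quad(r=1),\qquad E_\gamma=tF_1+Q_\gamma\Big(\frac yt,\ q-\frac{\gamma y}t\Big)\quad(r=2),$$

where $F_1=\dot F=\sum(\bar\lambda_iw_i+\bar\lambda_i's_i)$ and

$$Q_\gamma(Y,W)=\tfrac12(4\gamma-3)|W|^2+\gamma(\gamma-1)\,Y\cdot W+\gamma(\gamma-1)^2|Y|^2.$$

This form is positive definite, because $\gamma<2(4\gamma-3)$. For $i\in I$, the nonnegative analytic function $\bar\lambda_i$ satisfies $-C\bar\lambda_i\le\bar\lambda_i'\le C\bar\lambda_i/t$. By (3.3), $F_1$ is therefore comparable to $\sum\bar\lambda_iw_i$. So each $E_\gamma$ satisfies (a).

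Now take an arc, with its own exponents $e$ and $\gamma$. Put $Y=t^{-\gamma}y$ and $B=t^{r-\gamma}\beta$. We shall define $\Pi\ge0$, $W$ and $Z$ so that $t^{-e}N$ is comparable to $\Pi+|Y|^2+|W|^2$. We then prove that, for small $t$,

$$t^{1-e}(\dot E_\gamma-E_\gamma')\le-c\,(\Pi+|Y|^2+|W|^2+|Z|^2),\tag{3.8}$$

with $c>0$ depending only on $\gamma$, and locally uniformly so. The vector $Z$ is not assumed bounded.

*The case $r=1$.* Put $Z=B-\gamma Y$, $\Pi=t^{-e}F$ and $\Lambda=t^{-e}\sum\lambda_is_i\ge0$. By (3.4), $m=t^{\gamma-1}(Z+o(1))$. If $\lambda_i\ne0$, then $\dot s_i=O(s_i)$. Since $s_i=O(t)$, this gives $\lambda_iM_i\le-\lambda_is_i/(2t)$. As $\dot F-F'=\sum\bar\lambda_iM_i$, relation (3.7) yields

$$t^{1-e}(\dot F-F')\le-\tfrac12\Lambda-B\cdot Z+o(1+|Z|^2).$$

The quadratic part of $E_\gamma$ contributes $\gamma Y\cdot Z+o(1)$. Thus

$$t^{1-e}(\dot E_\gamma-E_\gamma')\le-\tfrac12\Lambda-|Z|^2+o(1+|Z|^2).$$

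Multiply (3.5) by $\lambda_i-\bar\lambda_i$ and sum, using $\lambda_i\bar h_i\ge0$ and $\bar\lambda_i\bar h_i=0$. The result is

$$\Lambda\ge\Pi+(Z+\gamma Y)\cdot Y+o(1+|Z|).$$

These two inequalities give (3.8). The error terms are absorbed because $\Pi+|Y|^2$ has a positive limit.

*The case $r=2$.* Here $e=2\gamma-2$. Put

$$W=t^{1-\gamma}(q-\gamma y/t),\qquad Z=B-(2\gamma-1)W-\gamma(\gamma-1)Y,$$

and let $\Pi=t^{1-e}F_1$ and $\Lambda=t^{1-e}\sum\lambda_iw_i\ge0$. By (3.4),

$$\omega=t^{\gamma-1}(W+o(1)),\qquad\beta-q'=t^{\gamma-2}(Z+\gamma W+o(1)).$$

Set $C_i=M_i+(e-1)(w_i-s_i')/t$. Then (3.6) and (3.7) give

$$t^{2-e}\sum(\lambda_i-\bar\lambda_i)C_i=B\cdot(Z+eW)+o(1+|Z|^2).\tag{3.9}$$

Direct differentiation shows that

$$\sum\bar\lambda_iM_i=\dot F_1-2F_1'+F'',\qquad\sum\bar\lambda_i(w_i-s_i')=F_1-F'.$$

Applying (3.4) to $F_1-F'=O(t^{e-1})$, we find

$$\sum\bar\lambda_iC_i=\dot F_1-F_1'+o(t^{e-2}).\tag{3.10}$$

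We claim next that

$$\lambda_iC_i\le-\lambda_iw_i/(2t)+o(t^{e-2}).\tag{3.11}$$

We may assume $\lambda_i\ne0$, so that $g_i=0$ and $\dot w_i=O(w_i)$. If $w_i\equiv0$, then $s_i\equiv0$ and $C_i=0$. Otherwise $i\in I$, and $w_i$ has some order $b\ge1$.

If $b<\gamma-1$, then $w_i-s_i'=o(w_i)$ by (3.6). Hence $C_i=-(b+o(1))w_i/t$, which suffices. If $b\ge\gamma-1$, write

$$C_i=-\big(2b-e+1+o(1)\big)\frac{w_i}t+\Big(s_i''-(e-1)\frac{s_i'}t\Big).$$

Here $2b-e+1\ge1$. If $s_i$ has order $a$, the last term is $(a(a-e)+o(1))s_i/t^2$. For $a\le e$ this is at most $o(w_i/t)$, by (3.3). For $a>e$, or $s_i\equiv0$, it is $o(t^{e-2})$. Since $\lambda_i$ is bounded, (3.11) follows.

The quadratic part of $E_\gamma$ contributes to $t^{1-e}(\dot E_\gamma-E_\gamma')$ the amount $D+o(1)$, where

$$D=(4\gamma-3)W\cdot Z+\gamma(\gamma-1)\big(|W|^2+Y\cdot Z+e\,Y\cdot W\big).$$

Expansion gives

$$B\cdot(Z+eW)-D=|Z|^2+(\gamma-1)(3\gamma-2)|W|^2.$$

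Combining this with (3.9)–(3.11), and using $\gamma\ge2$, we obtain

$$t^{1-e}(\dot E_\gamma-E_\gamma')\le-\tfrac12\Lambda-|Z|^2-4|W|^2+o(1+|Z|^2).\tag{3.12}$$

It remains to bound $\Lambda$ below. Sum (3.5) and (3.6) against $\lambda_i-\bar\lambda_i$, using $s_i\le2tw_i$ and $s_i'\ge0$. Up to errors $o(1+|Z|)$,

$$2\Lambda\ge t^{-e}F+B\cdot Y,\qquad\Lambda\ge\Pi-e\,t^{-e}F+B\cdot W.$$

Therefore

$$(2e+1)\Lambda\ge\Pi+B\cdot(W+eY)+o(1+|Z|).$$

The product on the right is $e\gamma(\gamma-1)|Y|^2$ plus quadratic terms containing $W$ or $Z$. Since $\Lambda\ge0$, we may insert any sufficiently small positive multiple of this inequality in (3.12). Young's inequality then gives (3.8).

*Conclusion.* Let $\gamma_*=(e_*+r)/2$ and $E=E_{\gamma_*}$. Replacing $E_\gamma$ by $E$ changes the left side of (3.8) by at most

$$C|\gamma-\gamma_*|\,(|Y|^2+|W|^2+|Z|^2)+o(1).$$

Also $tE'/E\to e$. So there is $c'>0$ such that $\limsup t\dot E/E\le e-c'$ on every arc whose order $e$ is close enough to $e_*$.

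Choose rationals $e_0<e_1<e_*<e_2$ within that range, with $e_2-c'<e_0$. The configurations violating (b) form a semianalytic set containing no arc. By curve selection it contains no points with small $t$. ∎

## 4. Uniqueness and stability: main result.

We first turn the two inequalities into a local estimate.

**LEMMA 4.1:** *In either case, for all sufficiently small $\varepsilon>0$ there are $C,\kappa>0$ with the following property. For small $\delta$, every $\delta$-motion on $[0,\varepsilon]$ (right case) or on $[-\varepsilon,0]$ (left case) satisfies $|\xi-\bar\xi|\le C\delta^\kappa$. The same holds for $\delta$-motions defined on an initial subinterval.*

PROOF: Consider the right case. Call an exponent $e$ *attained* if there are $\kappa,t_*>0$ such that, for all small $\delta$, every $\delta$-motion satisfies $N(t)\le t^e$ on $[\delta^\kappa,t_*]$. We may always decrease $\kappa$ and $t_*$.

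The exponent $r$ is attained. Indeed, $\beta$ and the $g_i$ tend to zero uniformly as $(t,\delta)\to0$. Integration therefore gives $N=o(t^r)$ for $t\ge\delta^{1/(r+1)}$.

Suppose the attained exponents have a finite supremum $e_*$, and apply Lemma 3.4. Some exponent $e\ge r$ greater than $e_1$ is attained. We can thus arrange that $N\le t^r$ and $E\le t^{e_1}$ on $[t_1,t_*]$, where $t_1=\delta^\kappa$ and $\delta\le t_1^{e_2+2}$.

At almost every time in this interval at which $E\ge t^{e_2}$, the $\delta$-motion defines a configuration. So $t^{-e_0}E$ is nonincreasing on every subinterval where $E>t^{e_2}$. It follows that

$$E(t)\le\max\{t^{e_2},\ t_1^{e_1-e_0}t^{e_0}\}.$$

The first term is the larger once $t\ge t_1^{(e_1-e_0)/(e_2-e_0)}$, and this threshold is again a positive power of $\delta$. Every exponent below $e_2$ is therefore attained, a contradiction.

Hence all exponents are attained. Take $K$ from Lemma 3.3. Choose $t_1=\delta^\kappa$ so that $N(t_1)\le t_1^{K+1}$ and $\delta\le t_1^{K+2}$. For $t\ge t_1$, that lemma shows that $t^{-K}N$ is nonincreasing whenever its value lies in $(t_1,1]$. Thus $N\le t_1t^K$ on $[t_1,\varepsilon]$. On $[0,t_1]$ the deviation is $O(\delta+t_1)$, since velocities are bounded. This proves the right case.

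In the left case $N(-\varepsilon)=O(\delta^2)$, so initially $\tau^KN\le\delta$. Put $\tau_1=(2\delta)^{1/(2K)}$. If $\tau\ge\tau_1$ and $\delta<\tau^KN\le2\delta$, then $\delta\le\tau N$ and $N\le\tau^K$. By Lemma 3.3, $\tau^KN$ is then nonincreasing in $t$. Consequently $\tau^KN\le\delta$, and so $N\le\delta^{1/2}$, on $[-\varepsilon,-\tau_1]$. The remaining time adds only $O(\tau_1)$ to the deviation. ∎

**THEOREM 4.2:** *Let $r\in\{1,2\}$, let all constraints have the form (1.1), and assume (A1) and (A2). Then:*

*a. Exactly one maximal motion passes through each point of $\Omega$. Uniqueness holds both forward and backward in time.*

*b. Each compact time interval of a motion can be divided into finitely many closed intervals, on each of which the motion is analytic. The active set is constant in the interior of each piece.*

*c. For each motion $\bar\xi$ on a compact interval $[t_0,T]$ there are $C,\kappa,\delta_0>0$ such that, for $\delta\le\delta_0$, every $\delta$-motion starting at $t_0$ satisfies*

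$$|\xi(t)-\bar\xi(t)|\le C\delta^\kappa$$

*at all times $t\in[t_0,T]$ at which it is defined.*

PROOF: A motion starting at $p_0$ is a $\delta$-motion for every $\delta>0$. By Lemma 4.1 it agrees, for a short time, with the motion of Theorem 2.3. Time reversal gives the same conclusion to the left, and (a) follows.

Every motion is thus analytic on a closed one-sided neighborhood on each side of each time. There each $g_i$ is analytic, so it either vanishes identically or has finitely many zeros. Compactness gives (b).

For (c), let $T^*$ be the supremum of the $T'\le T$ for which the assertion holds on $[t_0,T']$. By the right case of Lemma 4.1, $T^*>t_0$. Estimates on adjacent intervals can be composed, their exponents being multiplied. The left case at $T^*$ therefore gives the assertion on $[t_0,T^*]$. If $T^*<T$, the right case extends it further, which is impossible. ∎

In particular, the maps carrying the state at one time to the state at another are homeomorphisms onto their images.

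**COROLLARY 4.3:** *The conclusions of Theorem 4.2 hold for the following systems, provided their data are analytic. The set $\Omega$ may be any open set on which the equality gradients are independent and some feasible $u$ satisfies all the inequalities strictly.*

*a. The safe gradient flow, in which $\dot x$ minimizes $|u+\nabla\varphi(x)|^2$ subject to $\nabla h_i\cdot u+\alpha h_i\ge0$ for $i\in I$, with equality for $i\in J$, where $\alpha>0$.*

*b. The safety filter for $x^{(r)}=a(p)+G(p)c$, with $r\in\{1,2\}$ and $G$ invertible, in which the input $c$ minimizes $|c-c_0(p)|^2$ subject only to constraints of the form (1.1).*

*If $x^{(r)}$ is recomputed at intervals of length $\Delta$ and held constant in between, the resulting curve converges to the motion on compact time intervals, with error $O(\Delta^\kappa)$ for some $\kappa>0$ depending on the motion and the interval.*

PROOF: In both cases the objective is a strongly convex quadratic function of $u$, and the stated condition implies MFCQ. So (A1) and (A2) hold. By Lemma 2.1, the sampled curve is a $\delta$-motion with $\delta=O(\Delta^{1/2})$ as long as it stays in a fixed compact neighborhood of the motion. Theorem 4.2(c) keeps it there and gives the rate. ∎

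In case (a), $\Omega$ can be chosen to include every feasible point at which the underlying nonlinear program satisfies MFCQ.

## 5. The assumptions: three examples.

The examples all use the program

$$\min\ \{\tfrac12u_1^2+\tfrac12(u_2+1)^2\mid u_2\ge|au_1+c|\},$$

which satisfies Slater's condition. The first component of its solution is

$$\Phi(a,c)=\begin{cases}-c/a,&|c|\le a^2,\ a\ne0,\\[2pt]-\operatorname{sign}(c)\,a\,\dfrac{1+|c|}{1+a^2},&\text{otherwise.}\end{cases}$$

This is the same kind of degeneracy as in the example of [11].

**EXAMPLE 5.1 (Lipschitz stability can fail):** Let $r=1$, $x=(y,z)$, $h_\pm=z\pm ty$ and $\alpha_\pm=0$, with the objective above. Theorem 4.2 applies, and $\dot y=\Phi(t,y)$. Since $\Phi(t,t^2)-\Phi(t,0)=-t$, the field has no Hölder exponent greater than $1/2$ near the origin.

One solution is $y\equiv0$. For small $\delta>0$, the solution with $y(-1)=\delta$ equals $\delta/|t|$ until $t=-\delta^{1/3}$, and it keeps increasing until $t=0$. Hence $y(0)\ge\delta^{2/3}$. So one cannot in general take $\kappa=1$ in Theorem 4.2.

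**EXAMPLE 5.2 (The barrier form and full actuation are needed):** Replace those constraints by $\dot h_\pm\mp3y\ge0$, which are not of the form (1.1). Then $\dot y=\Phi(t,-2y)$. Every parabola $y=ct^2$ with $|c|\le\frac12$ is a solution, and $c$ may be changed at $t=0$. Uniqueness therefore fails from all initial data with $t<0$ and $|y|<t^2/2$. Failure of uniqueness under Slater's condition was already shown in [9].

The same program is the safety filter for the underactuated polynomial system

$$\dot y=u_1,\qquad\dot z=u_2-z,\qquad\dot w=tu_1-2y-w,$$

with barrier functions $z\pm w$ and $\alpha(h)=h$.

**EXAMPLE 5.3 (Analyticity is needed):** We construct an autonomous safe gradient flow in $\mathbb R^3$, with $C^\infty$ data and MFCQ everywhere, for which uniqueness fails on an open set of initial states.

Choose a smooth $\psi$ supported in $(0,1)$, with $0\le\psi\le1$ and $\psi(\rho)=1-\rho$ on $[\frac1{20},\frac{19}{20}]$. For $k\ge1$ put $\theta_k=1/(k+1)$, $\Delta_k=1/(k(k+1))$ and $A_k=\exp(-\sqrt k)$. Define

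$$a(\theta)=\sum_kA_k\,\psi\big((|\theta|-\theta_k)/\Delta_k\big).$$

This even function is $C^\infty$, since $A_k\Delta_k^{-j}\to0$ for every $j$.

In the variables $(\sigma,y,z)$, regard $a(-\log\sigma)$ as a smooth function of $\sigma$, extended by zero to $\sigma\le0$. Take $\varphi=\frac12(z+1)^2$ and $\alpha=1$, with the equality constraint $\sigma=0$ and the inequalities $z\pm ay\ge0$. The $z$-direction verifies MFCQ. For $\sigma>0$, the variable $\theta=-\log\sigma$ increases at unit speed. Putting $u_1=\dot y$ and $u_2=\dot z+z$, we find

$$dy/d\theta=\Phi\big(a,(a'+a)y\big).$$

Once $y$ is known, $z$ solves a linear equation. Reversing $\theta$ gives the same equation with $a'-a$ in place of $a'+a$. We treat both equations for small $\theta>0$.

Suppose $y(\theta_k)\ge3A_k\Delta_k$. Near the origin $|\Phi|\le2a$, so $y$ loses at most $A_k\Delta_k/10$ on each of the two outer twentieths of $[\theta_k,\theta_{k-1}]$. On the middle part, $a'\pm a\le-A_k/(2\Delta_k)$. As long as $y\ge2A_k\Delta_k$ there, we have $(a'\pm a)y\le-a^2$, and hence $\Phi\ge a$. The gain on that part is thus at least $\frac9{20}A_k\Delta_k$. For all large $k$ it follows that

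$$y(\theta_{k-1})\ge\tfrac{13}4A_k\Delta_k\ge3A_{k-1}\Delta_{k-1}.$$

Start at $y(\theta_k)=3A_k\Delta_k$ and let $k\to\infty$. By the Arzelà–Ascoli theorem, each of the two equations has a solution that leaves the origin and takes positive values. Each also has the solution $y\equiv0$.

In the original time direction, we obtain a solution $y_-$ that takes positive values for some $\theta<0$ and reaches zero at $\theta=0$. From any initial state with $\theta<0$ and $0<y<y_-(\theta)$, follow a solution until it meets $0$ or $y_-$, and then follow that curve to the origin. From there it has at least two continuations. These initial states form a nonempty open set.

Thus neither analyticity nor the structure (1.1) can be dropped, even if one asks for uniqueness only from almost every state. Our result does not cover additional bounds on the input. We also do not know whether uniqueness holds for barrier constraints of order $r\ge3$, since the energies of Lemma 3.4 are specific to the first two orders.
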